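\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{mydef}{Definition}
\newtheorem{mythm}{Theorem}
\newtheorem{myprob}{Problem}
\newtheorem{mylem}{Lemma}
\newtheorem{mypro}{Proposition}
\newtheorem{mycor}{Corollary}
\newtheorem{myexm}{Example}
\newtheorem{remark}{Remark}
\newcommand{\Lg}{\mathcal{L}}
\newcommand{\ot}{\mathrm{ot}}
\newcommand{\dt}{\mathrm{dt}}
\newcommand{\enc}{\mathrm{enc}}
\newcommand{\Init}{\mathrm{Init}}
\newcommand{\Succ}{\mathrm{Succ}}
\newcommand{\fin}{{\dashv}}
\newcommand{\Tkn}{\Theta_{\mathrm{kn}}}
\newcommand{\Tstd}{\Theta_{\mathrm{std}}}
\newcommand{\Tall}{\Theta_{\mathrm{all}}}

\title{The Exact Complexity of Enforcing Opacity\\ with a Priori Unknown Supervisors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the enforcement of current-state opacity in finite automata against an intruder who does not know the supervisor but overhears its control decisions. Cui, Ma, Giua and Yin introduced this problem and proposed a doubly exponential synthesis algorithm. We determine its exact complexity. In their definition, the supervisor's observable event set is fixed but unknown to the intruder. Under this definition, with the alphabet part of the input, the problem is 3EXPTIME-complete for observation-triggered decisions and 2EXPTIME-complete for decision-triggered ones. Supervisors may need triply and doubly exponentially many states, respectively. The earlier algorithm overlooks that the intruder learns which events the supervisor observes, and it is unsound in the first case. We give an algorithm that is sound and complete in both cases, for any family of candidate observable sets containing the true one. We also find the exact complexity under every combination of the four usual inclusions between the event sets.
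\end{abstract}

\section{Introduction}

\subsection{Motivations}

\IEEEPARstart{A}{supervisor} that protects a secret can also leak it. If its decisions travel over an open channel, an eavesdropper learns which events are disabled and when the supervisor has seen something. In discrete-event systems, the absence of such leaks is expressed by \emph{opacity}: no observation may prove that the plant is in a secret state. See \cite{yin26} for an overview and \cite{yang21} for opacity over insecure control channels.

Synthesis procedures for opacity often nest one subset construction inside another. This paper asks which of these constructions are unavoidable when decisions are overheard, both for computing a supervisor and for storing it.

\subsection{Status and Challenges}

\textbf{Synthesis Algorithms.}
An intruder who knows the control policy is treated in \cite{dubreil10,yin16} under inclusions between the event sets, and in \cite{xie22} with nondeterministic supervisors. An intruder who is unaware of the supervisor is treated in \cite{tong18} without such inclusions. Cui, Ma, Giua and Yin \cite{cui26} introduced the setting considered here, where the policy is private and the issued decisions are public. A decision is sent either after every observation (\emph{observation-triggered}) or only when it changes (\emph{decision-triggered}). Their main result \cite[Thm.~2]{cui26} states that a doubly exponential algorithm is sound and complete for arbitrary event sets. They prove no lower bound.

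\textbf{Lower Bounds.}
Verifying ordinary opacity is PSPACE-complete \cite{cassez12}. The closest lower bound for synthesis that we know is due to Maubert, Pinchinat and Bozzelli \cite{maubert11}. They prove EXPTIME-completeness for opacity games in which the defender has perfect information.

Two features of \cite{cui26} lie outside these results. The supervisor may not know what the intruder has seen. Moreover, the intruder does not know what the supervisor \emph{can} see, and finds this out gradually from the timing of the decisions. We show that each feature costs exactly one exponential, the second one only for observation-triggered decisions.

\subsection{Our Results and Contributions}

Let $\Sigma_o$ and $\Sigma_c$ be the events observed and controlled by the supervisor, and let $\Sigma_a$ be those observed by the intruder. As in \cite{cui26}, plants are finite automata, supervisors are deterministic, and current-state opacity is the only requirement.

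\begin{itemize}
\item We give a sound and complete synthesis algorithm for any family of hypotheses that the intruder may hold about $\Sigma_o$ and the issuance mechanism, provided that it covers the truth (Theorem~\ref{thm:alg}). This extends \cite[Thm.~2]{cui26} and also corrects it. The algorithm there can return a non-opaque supervisor for a three-state plant (Example~\ref{ex:counter}). It is exact for a weaker intruder, whom we identify.

\item We prove the completeness results in Table~\ref{tab} (Theorem~\ref{thm:main}). In particular, \emph{no} doubly exponential algorithm solves the observation-triggered problem as defined in \cite{cui26}. One controllable event suffices for all lower bounds in the first two rows.

\item For each $k$-EXPTIME entry, the worst-case size of a smallest supervisor is a tower of $k$ exponentials whose top is linear in the number of plant states and events.

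\item For the weaker intruder, and also for an intruder who knows $\Sigma_o$ and the mechanism, the general problem is 2EXPTIME-complete, already over a fixed alphabet. Thus the double exponential in \cite{cui26} is necessary for the problem that its algorithm does solve.
\end{itemize}

\begin{table*}[t]
\centering
\caption{Supervisor existence under the definitions of \cite{cui26}. Each problem is complete for the class shown.}
\label{tab}
\begin{tabular}{llcccc}
\hline
Controllable events & Mechanism & $\Sigma_a=\Sigma_o$ & $\Sigma_a\subseteq\Sigma_o$ & $\Sigma_o\subseteq\Sigma_a$ & arbitrary\\
\hline
arbitrary & observation-triggered & EXPTIME & 2EXPTIME & 2EXPTIME & 3EXPTIME\\
arbitrary & decision-triggered & EXPTIME & EXPTIME & 2EXPTIME & 2EXPTIME\\
$\Sigma_c\subseteq\Sigma_a$ & observation-triggered & PSPACE & EXPSPACE & PSPACE & EXPSPACE\\
$\Sigma_c\subseteq\Sigma_a$ & decision-triggered & PSPACE & PSPACE & PSPACE & PSPACE\\
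\hline
\end{tabular}
\end{table*}

The PSPACE and EXPTIME entries are counterparts of \cite{cassez12,maubert11}. To our knowledge, the other entries are new.

Several tools are borrowed. The safety game follows \cite{yin16,cui26}. Keeping one estimate per candidate sensor set is familiar from robust diagnosis \cite{carvalho13}. Automata that accept the faulty encodings of a computation go back to \cite{meyer72}, and hidden challenges to \cite{reif84}. Our guarded automata are a Boolean variant of the parameterized expressions of \cite{barcelo11}, whose universality problem under the possibility semantics is EXPSPACE-complete. The main new step shows that an unknown observable event set can serve as the parameter valuation inside a control problem (Proposition~\ref{pro:plant}).

\subsection{Organization}

Section~\ref{sec:pre} fixes notation, and Section~\ref{sec:prob} states the problem. Sections~\ref{sec:info} and~\ref{sec:syn} develop the information structure and the algorithm. Section~\ref{sec:low} proves the lower bounds and the classification. Section~\ref{sec:var} treats two variants, and Section~\ref{sec:con} concludes.

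\section{Preliminaries}\label{sec:pre}

\subsection{System Model and Supervisors}

The plant is a deterministic finite automaton $G=(X,\Sigma,\delta,x_0)$ with a partial transition function, generated language $\Lg(G)$ and secret states $X_S\subseteq X$. We write $\delta(s)$ for $\delta(x_0,s)$. The sets $\Sigma_o,\Sigma_c,\Sigma_a\subseteq\Sigma$ are arbitrary, and $\Sigma_{uc}=\Sigma\setminus\Sigma_c$. The natural projections onto $\Sigma_o$ and $\Sigma_a$ are $P_o$ and $P_a$. We call the events in $\Sigma_a$ \emph{visible} and all others \emph{hidden}.

Let $\Gamma=\{\gamma:\Sigma_{uc}\subseteq\gamma\subseteq\Sigma\}$. A \emph{supervisor} is a map $S:\Sigma_o^*\to\Gamma$. The language $\Lg(S/G)$ consists of those $s\in\Lg(G)$ whose prefixes $s'\sigma$ all satisfy $\sigma\in S(P_o(s'))$. A map on strings \emph{has $m$ states} if it is computed by a Moore machine with $m$ states, that is, a complete deterministic automaton with an output at each state.

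\subsection{Complexity Classes}

Put $\exp_0(n)=n$ and $\exp_{k+1}(n)=2^{\exp_k(n)}$. The class $k$-EXPTIME is deterministic time $\exp_k(n^{O(1)})$. Hardness refers to polynomial-time many-one reductions. We use three classical facts.
\begin{itemize}
\item For $k\ge1$, $k$-EXPTIME equals alternating space $\exp_{k-1}(n^{O(1)})$ \cite{cks81}.
\item Nondeterminism does not enlarge PSPACE or EXPSPACE \cite{savitch70}.
\item $k$-EXPTIME is strictly contained in $(k+1)$-EXPTIME \cite{hs65}.
\end{itemize}

\section{Opacity with A Priori Unknown Supervisors}\label{sec:prob}

An \emph{execution} records both the events and the decisions sent. It is a sequence
\[
\rho=\gamma_0(\sigma_1,g_1)\cdots(\sigma_m,g_m)
\]
with $\gamma_0\subseteq\Sigma$, $\sigma_1\cdots\sigma_m\in\Lg(G)$ and $g_i\in2^\Sigma\cup\{\epsilon\}$. If $g_i\neq\epsilon$, we call it a \emph{message}. The \emph{decision in force} after step $i$ is $\gamma_i=g_i$ if $g_i\ne\epsilon$, and $\gamma_i=\gamma_{i-1}$ otherwise. We require $\sigma_i\in\gamma_{i-1}$.

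The intruder sees the \emph{flow} of $\rho$. This is $(\epsilon,\gamma_0)$ followed by the pairs $(P_a(\sigma_i),g_i)$, with all pairs $(\epsilon,\epsilon)$ deleted.

Fix a mechanism $\mu\in\{\ot,\dt\}$. A supervisor $S$ turns each $s\in\Lg(S/G)$ into an execution with $\gamma_i=S(P_o(\sigma_1\cdots\sigma_i))$. Step $i$ carries a message exactly when $\sigma_i\in\Sigma_o$ if $\mu=\ot$, and exactly when $\gamma_i\neq\gamma_{i-1}$ if $\mu=\dt$. We denote its flow by $\mathbb P_S(s)$. These are the two information-flows of \cite{cui26}.

\begin{mydef}[\bf Hypotheses and Priors]\upshape
A \emph{hypothesis} $\theta$ is a pair in $2^\Sigma\times\{\ot,\dt\}$ or the symbol $\star$. A step $(\sigma,g)$ is \emph{$\theta$-legal under $\gamma$} if $\sigma\in\gamma$ and
\begin{itemize}
\item for $\theta=(H,\ot)$: $g\ne\epsilon$ if and only if $\sigma\in H$;
\item for $\theta=(H,\dt)$: if $g\ne\epsilon$, then $\sigma\in H$ and $g\neq\gamma$.
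\end{itemize}
For $\theta=\star$ there is no further condition. An execution \emph{obeys} $\theta$ if each step $i$ is $\theta$-legal under $\gamma_{i-1}$. A \emph{prior} is a set $\Theta$ of hypotheses that contains $(\Sigma_o,\mu)$ or $\star$.
\end{mydef}

\begin{mydef}[\bf Opacity]\upshape
The estimate $\mathcal E_\Theta(\alpha)$ is the set of end states of the executions that have flow $\alpha$ and obey some $\theta\in\Theta$. A supervisor $S$ is \emph{$\Theta$-opaque} if
\[
(\forall s\in\Lg(S/G))\;[\mathcal E_\Theta(\mathbb P_S(s))\not\subseteq X_S].
\]
\end{mydef}

The true state always lies in the estimate. Hence only strings that end in $X_S$ need to be checked.

\begin{myprob}[\bf Opacity Enforcement]\upshape\label{prob}
Given $G$, $X_S$, $\Sigma_o$, $\Sigma_c$ and $\Sigma_a$, decide whether a $\Theta$-opaque supervisor exists under mechanism $\mu$, and construct one if so.
\end{myprob}

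Four priors are of special interest:
\begin{align*}
\Tkn&=\{(\Sigma_o,\mu)\}, & \Tstd&=2^\Sigma\times\{\mu\},\\
\Tall&=2^\Sigma\times\{\ot,\dt\}, & \Theta_\star&=\{\star\}.
\end{align*}
They are determined by the instance and are not listed in the input. Their estimates increase in the order $\Tkn,\Tstd,\Tall,\Theta_\star$.

In \cite[Def.~2 and Sec.~VI]{cui26}, a state belongs to the estimate if it is reached with the given flow under some supervisor with arbitrary observable and controllable sets. The next lemma shows that this is the prior $\Tstd$.

\begin{mylem}\upshape
An execution obeys $(H,\mu)$ if and only if it is generated under mechanism $\mu$ by a supervisor with observable set $H$ and some controllable set.
\end{mylem}
\begin{proof}
Generated executions obey $(H,\mu)$ by definition. Conversely, let $\rho$ obey $(H,\mu)$. Its decision in force changes only at events of $H$. So the map that sends the projection of $\sigma_1\cdots\sigma_i$ onto $H$ to $\gamma_i$ is well defined. Any extension of this map to $H^*$ is a supervisor with controllable set $\Sigma$ that generates $\rho$.
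\end{proof}

\begin{mylem}[\bf Coinciding Priors]\upshape\label{lem:collapse}
Let $\alpha=\mathbb P_S(s)$. If $\mu=\dt$, then $\Tstd$, $\Tall$ and $\Theta_\star$ give the same estimate for $\alpha$. If $\Sigma_o\subseteq\Sigma_a$, then all four priors do.
\end{mylem}
\begin{proof}
Let $\rho$ be any execution with flow $\alpha$. If $\mu=\dt$, every message in $\alpha$ differs from the preceding decision. So $\rho$ obeys $(\Sigma,\dt)$.

If $\Sigma_o\subseteq\Sigma_a$, then $\alpha$ has no symbol $(\epsilon,g)$ after the first. The hidden steps of $\rho$ therefore carry no message, and their events lie outside $\Sigma_o$. Each visible step has the same event, message and preceding decision as in the execution of $s$. So $\rho$ obeys $(\Sigma_o,\mu)$.
\end{proof}

Outside these two cases, the choice of prior matters.

\begin{myexm}[Learning the Observable Set]\upshape\label{ex:counter}
Consider the plant
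\[
0\xrightarrow{u}1\xrightarrow{u}2
\]
with $\Sigma=\Sigma_o=\{u\}$, $\Sigma_a=\Sigma_c=\emptyset$, $X_S=\{1\}$ and $\mu=\ot$. The only supervisor always issues $\Sigma$. The string $u$ has flow $\alpha=(\epsilon,\Sigma)(\epsilon,\Sigma)$. Only the hypothesis $(\{u\},\ot)$ in $\Tall$ explains the repeated decision, and under it $uu$ would produce one more message. Hence
\[
\mathcal E_{\Tstd}(\alpha)=\mathcal E_{\Tall}(\alpha)=\{1\},
\]
and the instance has no solution for these priors.

The estimator of \cite[Def.~4]{cui26} instead yields $\{0,1,2\}$, $\{1,2\}$ and $\{2\}$ along $\epsilon$, $u$ and $uu$. None of these is contained in $X_S$, so the algorithm of \cite{cui26} returns the supervisor. Thus Proposition~1 there, and the soundness half of Theorem~2, fail as stated. The induction proving that proposition allows a prefix and its continuation to be explained by different observable sets.
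\end{myexm}

\section{Information Structures for a Given Prior}\label{sec:info}

\subsection{Information Evolution of the Intruder}

Example~\ref{ex:counter} shows that the intruder must remember which hypothesis supports which state. We therefore call a set $B\subseteq X\times\Theta$ a \emph{belief}.

Let $\mathrm{NX}_{\gamma,(e,g)}(B)$ consist of all pairs $(\delta(x,\sigma),\theta)$ such that $(x,\theta)\in B$, $\delta(x,\sigma)$ is defined, $P_a(\sigma)=e$, and $(\sigma,g)$ is $\theta$-legal under $\gamma$. Let $\mathrm{UR}_\gamma(B)$ be the least superset of $B$ closed under $\mathrm{NX}_{\gamma,(\epsilon,\epsilon)}$. Define
\[
F_\gamma(B,e,g)=
\begin{cases}
B & \text{if }e=g=\epsilon,\\
\mathrm{UR}_{\gamma'}(\mathrm{NX}_{\gamma,(e,g)}(B)) & \text{otherwise},
\end{cases}
\]
where $\gamma'=g$ if $g\neq\epsilon$ and $\gamma'=\gamma$ otherwise. The belief after a flow is given by
\begin{align*}
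\mathcal B((\epsilon,\gamma_0))&=\mathrm{UR}_{\gamma_0}(\{x_0\}\times\Theta),\\
\mathcal B(\alpha(e,g))&=F_\gamma(\mathcal B(\alpha),e,g),
\end{align*}
where $\gamma$ is the last decision occurring in $\alpha$.

\begin{mypro}\upshape\label{pro:belief}
We have $(x,\theta)\in\mathcal B(\alpha)$ if and only if $\theta\in\Theta$ and some execution obeying $\theta$ has flow $\alpha$ and ends in $x$. Hence $\mathcal E_\Theta(\alpha)$ is the projection of $\mathcal B(\alpha)$ onto $X$.
\end{mypro}
\begin{proof}
The executions with flow $(\epsilon,\gamma_0)$ consist of hidden steps without messages, taken under $\gamma_0$. This gives the base case.

An execution with flow $\alpha(e,g)$ has three parts: an execution with flow $\alpha$, one step under $\gamma$ that produces $(e,g)$, and hidden steps without messages under $\gamma'$. It obeys $\theta$ exactly when all three parts do. The second and third parts are described by $\mathrm{NX}$ and $\mathrm{UR}$, both of which keep $\theta$ fixed. The claim follows by induction.
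\end{proof}

\begin{remark}[The Estimator of \cite{cui26}]\upshape
For $\Theta_\star$, each $\mathcal B(\alpha)$ is a set of states closed under enabled hidden events. Taking one such event from this set has the same effect as taking one or more. So $F$ becomes the update used in \cite{cui26}, and the algorithm there solves Problem~\ref{prob} for $\Theta_\star$. By Lemma~\ref{lem:collapse}, it is also correct for $\Tstd$ when $\mu=\dt$ or $\Sigma_o\subseteq\Sigma_a$.
\end{remark}

\subsection{Information Structure of the Supervisor}

An \emph{information state} is a pair $(I,\gamma)$ with $I\subseteq X\times2^{X\times\Theta}$ and $\gamma\in\Gamma$. It is \emph{safe} if $B\not\subseteq X_S\times\Theta$ for all $(x,B)\in I$. For $\sigma\in\gamma$, put
\begin{multline*}
\mathbb{NX}_{\gamma,\sigma,g}(I)=\{(\delta(x,\sigma),F_\gamma(B,P_a(\sigma),g)):\\
(x,B)\in I,\ \delta(x,\sigma)\text{ defined}\}.
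\end{multline*}
For $\sigma\notin\gamma$, let this set be empty. Let $\mathbb{UR}_\gamma(I)$ be the least superset of $I$ closed under $\mathbb{NX}_{\gamma,\sigma,\epsilon}$ for all $\sigma\notin\Sigma_o$. For $\sigma\in\Sigma_o$ and $\gamma,\gamma'\in\Gamma$, define
\begin{align*}
\Init(\gamma)&=\bigl(\mathbb{UR}_\gamma(\{(x_0,\mathcal B((\epsilon,\gamma)))\}),\gamma\bigr),\\
\Succ((I,\gamma),\sigma,\gamma')&=\bigl(\mathbb{UR}_{\gamma'}(\mathbb{NX}_{\gamma,\sigma,g}(I)),\gamma'\bigr).
\end{align*}
Here $g=\epsilon$ if $\mu=\dt$ and $\gamma'=\gamma$, and $g=\gamma'$ otherwise. A supervisor $S$ determines the information states
\[
\imath_S(\epsilon)=\Init(S(\epsilon)),\quad
\imath_S(\beta\sigma)=\Succ(\imath_S(\beta),\sigma,S(\beta\sigma)).
\]

\begin{mypro}\upshape\label{pro:is}
$S$ is $\Theta$-opaque if and only if $\imath_S(\beta)$ is safe for all $\beta\in\Sigma_o^*$.
\end{mypro}
\begin{proof}
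The first component of $\imath_S(\beta)$ equals
\[
\{(\delta(s),\mathcal B(\mathbb P_S(s))):s\in\Lg(S/G),\ P_o(s)=\beta\}.
\]
For $\beta=\epsilon$, this holds because events outside $\Sigma_o$ carry no message. A closed-loop string with observation $\beta\sigma$ consists of one with observation $\beta$, the event $\sigma\in S(\beta)$, and a string over $S(\beta\sigma)\setminus\Sigma_o$. The map $\Succ$ applies exactly the corresponding updates, which gives the induction step. Now apply Proposition~\ref{pro:belief}.
\end{proof}

\section{Synthesis of Supervisors}\label{sec:syn}

\subsection{Supervisor Synthesis Algorithm}

\textbf{Step 1: Expansion.} Generate all information states reachable by $\Succ$ from the states $\Init(\gamma)$, $\gamma\in\Gamma$.

\textbf{Step 2: Pruning.} Delete the unsafe states. Then repeatedly delete any $\imath$ for which there is $\sigma\in\Sigma_o$ such that $\Succ(\imath,\sigma,\gamma')$ has been deleted for every $\gamma'$. Let $W$ be the remaining set.

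\textbf{Step 3: Extraction.} If no $\Init(\gamma)$ lies in $W$, report that there is no solution. Otherwise take one as the initial state of a Moore machine on $W$. For each $\imath\in W$ and $\sigma\in\Sigma_o$, choose a successor $\Succ(\imath,\sigma,\gamma')\in W$. The output at $(I,\gamma)$ is $\gamma$.

\subsection{Correctness of the Algorithm}

\begin{mythm}\upshape\label{thm:alg}
For both mechanisms, every prior $\Theta$ and arbitrary event sets, the algorithm is sound and complete for Problem~\ref{prob}. Put
\[
M=\begin{cases}
2^{|\Sigma_c|+|X|+|X||\Theta|} & \text{if }\Sigma_a\subseteq\Sigma_o,\\
2^{|\Sigma_c|+|X|2^{|X||\Theta|}} & \text{otherwise}.
\end{cases}
\]
The running time is polynomial in $M$ and $|\Sigma|$, and the returned supervisor has at most $M$ states.
\end{mythm}
\begin{proof}
A returned supervisor $S$ satisfies $\imath_S(\beta)\in W$ for all $\beta$. It is therefore opaque by Proposition~\ref{pro:is}.

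Conversely, let $S$ be any opaque supervisor. The states $\imath_S(\beta)$ are safe, and each has a successor among them for every $\sigma$. None of them can be the first to be deleted. So $\Init(S(\epsilon))\in W$.

The second value of $M$ counts all information states. If $\Sigma_a\subseteq\Sigma_o$, events outside $\Sigma_o$ leave beliefs unchanged. All pairs in a reachable $I$ then share one belief, which gives the first value. Each of the three steps takes time polynomial in $M$ and $|\Sigma|$.
\end{proof}

\begin{remark}[A Smaller State Space]\upshape
For $|\Theta|=1$, the standard monotonicity argument \cite{dewulf06} reduces the factor $2^{|X|2^{|X|}}$, which also occurs in \cite{cui26}. Let $I^\uparrow$ consist of all $(x,B')$ with $(x,B)\in I$ for some $B\subseteq B'$. Safety depends only on $I^\uparrow$. Since $F$ is monotone in $B$, the successors of $I$ and of $I^\uparrow$ have the same upward closures. So the algorithm can run on upward closures alone. An $n$-element set has at most $3^{\binom{n}{\lfloor n/2\rfloor}}$ upward-closed families of subsets \cite{hansel66}. This leaves $2^{|\Sigma_c|+O(\sqrt{|X|}\,2^{|X|})}$ states.
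\end{remark}

\section{From Synthesis to Exact Complexity}\label{sec:low}

All lower bounds come from one chain of reductions. We simulate a Turing machine by a game on a delay line, describe a long line by a small automaton, and turn that automaton into a plant.

\subsection{Delay-Line Games}

A \emph{transducer} is a tuple $D=(Q,q_0,q_{\rm bad},\tau)$ with $Q$ finite and $\tau:Q\times\{0,1\}^3\to Q\times\{0,1\}$. The game $(D,N)$ is played in rounds $i=0,1,\dots$ with perfect information. The environment picks a bit $e_i$, and then the controller picks a bit $b_i$. The play evolves by
\begin{align}
(q_{i+1},d'_i)&=\tau(q_i,d_i,e_i,b_i),\label{eq:tau}\\
d_i&=\begin{cases}0&\text{if }i<N,\\ d'_{i-N}&\text{if }i\ge N.\end{cases}\label{eq:delay}
\end{align}
The controller wins if $q_{\rm bad}$ never occurs.

\begin{mylem}\upshape\label{lem:atm}
For each one-tape alternating Turing machine, there are a constant $C$ and a polynomial-time map $\xi\mapsto D_\xi$ on nonempty inputs with the following property. Let $N$ be a power of two such that $\xi$ and all computations on it fit into $N/C$ consecutive cells. Then the controller has a winning strategy in $(D_\xi,N)$ if and only if $\xi$ is not accepted. If the machine is deterministic, then $\tau$ ignores $e_i$ and $b_i$.
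\end{mylem}
\begin{proof}
See the Appendix.
\end{proof}

\subsection{Word Games}

A \emph{guarded automaton} with $r\ge0$ parameters is a nondeterministic finite automaton with one initial state. Each transition is labeled by a letter, by $\epsilon$, or by a \emph{literal} $h_i^b$ with $1\le i\le r$ and $b\in\{0,1\}$. Literals consume no input. A word is accepted if, for some $\nu\in\{0,1\}^r$, it has an accepting path whose literals all have the form $h_i^{\nu_i}$. The \emph{size} is the number of states and transitions.

\begin{mydef}[\bf Word Game]\upshape
A \emph{word game} is a guarded automaton $\mathcal A$ over a disjoint union $A=U\cup V\cup\{0,1\}$ of \emph{public letters}, \emph{private letters} and \emph{answers}. Let $\pi$ erase the private letters. A \emph{strategy} is a map $f:(U\cup\{0,1\})^*\to\{0,1\}$. A word is \emph{consistent} with $f$ if each prefix $w'b$ with $b\in\{0,1\}$ satisfies $b=f(\pi(w'))$. The strategy \emph{wins} if $\mathcal A$ accepts every word consistent with it.
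\end{mydef}

Parameters let a small automaton audit an exponentially large memory. Let $\Delta$ consist of two \emph{address letters} $a_0,a_1$ and four \emph{data letters} $[j,j']$ with $j,j'\in\{0,1\}$. Let $\ell\ge1$ and $L=2^\ell$.

A \emph{valid log} is a possibly empty sequence of entries numbered $0,1,\dots$. Entry $i$ consists of $i\bmod L$, written with $\ell$ address letters and least significant bit first, followed by a data letter $[j_i,j_i']$. We require $j_i=0$ for $i<L$ and $j_i=j'_{i-L}$ for $i\geq L$. Thus $j_i$ is the bit read at the address, and $j_i'$ is the bit written there.

\begin{mylem}\upshape\label{lem:log}
The set of words over $\Delta$ that are not valid logs is accepted by a guarded automaton of size $O(\ell)$ with $\ell$ parameters. It is also accepted by one of size $O(2^\ell)$ without parameters.
\end{mylem}
\begin{proof}
See the Appendix.
\end{proof}

A public log can hold the delay line itself. A private log can instead hold a counter that measures an exponentially longer line.

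\begin{mypro}\upshape\label{pro:word}
Let $D$ be a transducer, $p\in\{0,1\}$, $\ell\ge1$ and $N=\exp_p(2^\ell)$. There is a word game over ten letters, with $V=\emptyset$ if $p=0$, that has a winning strategy if and only if the controller has one in $(D,N)$. It can be built with size $O(|Q|+\ell)$ and $\ell$ parameters, or with size $O(|Q|+2^\ell)$ and none, in time polynomial in these bounds.
\end{mypro}
\begin{proof}
The letters are those of $\Delta$, the two answers, and public letters $E_0,E_1$ for the environment's bit. We define below a language $K$ with a deterministic automaton of size $O(|Q|)$. Call a word \emph{forbidden} if it lies in $K$ and its projection onto $\Delta$ is a valid log.

Let $\mathcal A$ be the union of an automaton for the complement of $K$ and an automaton from Lemma~\ref{lem:log}, the latter with self-loops added for letters outside $\Delta$. Then $\mathcal A$ has the stated size and rejects exactly the forbidden words.

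\emph{Case $p=0$.} The letters of $\Delta$ are public. Let $K$ consist of the words
\[
\prod_{i=0}^{m}E_{e_i}\,b_i\,w_i\,[d_i,d_i'],\qquad w_i\in\{a_0,a_1\}^*,
\]
that satisfy \eqref{eq:tau} for all $i$ and have $q_{m+1}=q_{\rm bad}$. An automaton for $K$ stores $q_i$ and a bounded number of bits.

Since $N=L$, validity of the log fixes the $w_i$ and imposes \eqref{eq:delay}. So each finite play has exactly one transcript of this form with a valid log. The forbidden words are the transcripts of the plays that end in $q_{\rm bad}$. A winning controller gives a winning $f$ that reads only the letters $E_{e_i}$. Conversely, given a winning $f$, the controller wins by applying $f$ to the transcript so far.

\emph{Case $p=1$.} The letters of $\Delta$ are private, and $N=2^L$. A \emph{sweep} is a nonempty concatenation of words of the form $w[j,j']$, with $w\in\{a_0,a_1\}^*$, such that
\begin{itemize}
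\item the last of these words, and no other, has no $a_0$; and
\item the bits $j'$ result from the bits $j$ by binary increment, least significant bit first, dropping the final carry.
\end{itemize}
The sweep \emph{overflows} if all its bits $j$ equal $1$. An automaton of constant size recognizes sweeps and detects overflow.

Suppose that a valid log is a concatenation of sweeps. Then each sweep runs through the addresses $0,\dots,L-1$, and the $i$-th sweep reads the number $(i-1)\bmod N$. It therefore overflows exactly when $N$ divides $i$. Such a valid log exists for every number of sweeps.

Now the strategy also reports the bit $d_i$, as a second answer. Put $R_i=E_{e_i}b_id_i$, and compute $q_{i+1}$ and $d_i'$ from the reported bits by \eqref{eq:tau}. Let $K$ consist of the words
\[
R_0v_0R_1v_1\cdots v_{m-1}R_m,\qquad v_i\in\Delta^*,
\]
that satisfy one of the following conditions.
\begin{enumerate}
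\item[(a)] All $v_i$ are empty, and $q_{m+1}=q_{\rm bad}$.
\item[(b)] All $v_i$ are sweeps, none overflows, and $d_m=1$.
\item[(c)] For some $i<m$, the words $v_0,\dots,v_{i-1}$ are empty, $v_i,\dots,v_{m-1}$ are sweeps of which exactly the last overflows, and $d_m\ne d_i'$.
\end{enumerate}
Again, a deterministic automaton needs only the current state of $D$ and a bounded number of bits. One of these stores $d_i'$ when the first sweep begins.

The sweeps in (b) can form a valid log exactly when $m<N$. Those in (c) can do so exactly when $m-i=N$. Hence $R_0\cdots R_m$ is the image under $\pi$ of a forbidden word if and only if $q_{m+1}=q_{\rm bad}$ or $d_m$ violates \eqref{eq:delay}.

Consistency depends only on the image under $\pi$. So $f$ wins exactly when it always reports the correct $d_i$ and its answers $b_i$ avoid $q_{\rm bad}$. The correct $d_i$ is determined by the earlier moves. Such an $f$ therefore exists exactly when the controller can win $(D,N)$.
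\end{proof}

\begin{mylem}[\bf Memory]\upshape\label{lem:mem}
There is a two-state transducer for which each game of Proposition~\ref{pro:word} has a winning strategy, but none with fewer than $2^N$ states.
\end{mylem}
\begin{proof}
Let $\tau$ output $d_i'=e_i$ and move to $q_{\rm bad}$ when $b_i\ne d_i$. The controller wins by playing $b_i=d_i$. Every winning $f$ must answer $b_{N+i}=e_i$.

Suppose that a winning $f$ has fewer than $2^N$ states. Then two different choices of $e_0\cdots e_{N-1}$ give public transcripts of $N$ rounds that lead to the same state. Let $m$ be the first index where the choices differ, and continue both with zeros.

By induction on $i<m$, round $N+i$ appends the same letters to both transcripts. Indeed, the answers depend only on the state and on the letters appended. For $p=0$, the log entry has address $i$ and data letter $[e_i,0]$ in both plays. So $b_{N+m}$ is the same in both plays, although $e_m$ is not. This is a contradiction.
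\end{proof}

\subsection{From Word Games to Plants}

Let $\mathcal A$ be a word game with $r$ parameters and initial state $z_0$. The plant $G_{\mathcal A}$ has as events the letters of $A$, the $2r$ literals, and six new events $\#,\fin,t,c,\lambda,\eta$. For $T=\emptyset$ or $T=\{t,c\}$, put
\[
\Sigma_a=A\cup\{\#,\fin\},\quad
\Sigma_o=(\Sigma_a\setminus V)\cup T,\quad
\Sigma_c=\{c\}.
\]
Below, an arrow labeled by a string is a path through fresh states. The states $x_{\rm sec}$ and $x_{\rm ok}$ have no outgoing transitions, and $X_S=\{x_{\rm sec}\}$.

\begin{enumerate}
\item \emph{Opening.} There are paths
\begin{gather*}
x_0\xrightarrow{t\#}x_1,\qquad x_1\xrightarrow{\#(t\#)^r}y,\\
x_1\xrightarrow{\eta\#\,h_1^0h_1^1\#\,\cdots\,h_r^0h_r^1\#}z_0.
\end{gather*}

\item \emph{Secret branch.} The state $y$ has a self-loop for each letter of $U\cup V$. In addition,
\[
y\xrightarrow{t0}y,\qquad y\xrightarrow{c}y_c\xrightarrow{1}y,\qquad y\xrightarrow{\fin}x_{\rm sec}.
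\]

\item \emph{Escape branch.} The state $y'$ has a self-loop for each letter of $U\cup V$. In addition, for $b=0,1$,
\[
y_c\xrightarrow{0}y',\qquad y'\xrightarrow{t}y_t\xrightarrow{b}y',\qquad y'\xrightarrow{\fin}x_{\rm ok}.
\]

\item \emph{Automaton branch.} For each state $z$ of $\mathcal A$ with $m\geq1$ outgoing transitions, create a chain $z=z^1\xrightarrow{\lambda}\cdots\xrightarrow{\lambda}z^m$. The $i$-th transition becomes a path from $z^i$ to its target. The path is labeled $tb$ if the transition reads an answer $b$, and $\eta$ if it is an $\epsilon$-transition. Otherwise it keeps its label. For accepting $z$, add $z\xrightarrow{\fin}x_{\rm ok}$.
\end{enumerate}

The plant is deterministic. For fixed $A$, its size is linear in $r$ plus the size of $\mathcal A$.

Let $u=t\#\#(t\#)^r$. Let $\enc$ be the morphism with $\enc(0)=t0$ and $\enc(1)=c1$ that fixes $U\cup V$. The strings leading to $x_{\rm sec}$ are exactly
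\[
s_w=u\,\enc(w)\,\fin,\qquad w\in A^*.
\]
The supervisor answers $1$ by enabling $c$. It cannot prevent the plant from producing $0$ instead, but the escape branch then protects the secret. In the opening, an intruder who suspects the automaton branch must assume that exactly one of $h_i^0,h_i^1$ is observable. This commits it to a valuation.

\begin{mypro}\upshape\label{pro:plant}
Assume one of the following:
\begin{itemize}
\item $r=0$, and $\mu$, $T$ and the prior $\Theta$ are arbitrary;
\item $r>0$, $\mu=\ot$, $T=\{t,c\}$ and $\Theta=\Tstd$.
\end{itemize}
Then $G_{\mathcal A}$ has a $\Theta$-opaque supervisor if and only if $\mathcal A$ has a winning strategy. An opaque supervisor with $m$ states yields a winning strategy with $m$ states. The constant supervisor $\Sigma$ is opaque if and only if the constant strategy $1$ wins.
\end{mypro}
\begin{proof}
\emph{From strategies to supervisors.}
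Let $f$ win. Let $S$ enable $c$ exactly when $f$ returns $1$ on the projection of the observation onto $U\cup\{0,1\}$. Take $s_w\in\Lg(S/G)$. Every answer $1$ in $w$ agrees with $f$, because $c$ was enabled before it. We exhibit an execution that has the same flow and ends in $x_{\rm ok}$.

Suppose first that some answer $0$ disagrees with $f$. Then $c$ was enabled just before the corresponding factor $t0$. Replace this factor by $c0$, and every later factor $c1$ by $t1$. The new string lies in $\Lg(S/G)$ and reaches $x_{\rm ok}$ through the escape branch. The events $t$ and $c$ are both hidden, both or neither belong to $\Sigma_o$, and neither affects the decisions. So the flow is unchanged.

Otherwise $w$ is consistent with $f$, and it has an accepting path for some valuation $\nu$. Let $s'$ be the string that follows this path through the automaton branch to $x_{\rm ok}$. Put
\[
H=\Sigma_o\cup\{h_i^{1-\nu_i}:1\le i\le r\}.
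\]
Let $S'$ observe $H$ and decide by the same rule as $S$. Since $s'$ contains no $c$, the supervisor $S'$ allows it. In the opening, each factor $h_i^0h_i^1$ produces one message, as does the corresponding $t$ in $u$. The events $\lambda$ and $\eta$ and the literals on the accepting path lie outside $H$. So the execution of $s'$ under $S'$ has flow $\mathbb P_S(s_w)$. It obeys $(H,\mu)$ and $\star$. One of these lies in $\Theta$, because $H=\Sigma_o$ when $r=0$.

\emph{From supervisors to strategies.}
Let $S$ be opaque, and define
\[
f(v)=1\iff c\in S(P_o(u\,\enc(v))).
\]
Since $P_o\circ\enc$ is a morphism, a Moore machine for $S$ gives one for $f$ on the same states.

Let $w$ be consistent with $f$. Since $P_o$ erases $V$, we have $s_w\in\Lg(S/G)$. By opacity, some execution $\rho$ obeying a hypothesis in $\Theta$ has flow $\mathbb P_S(s_w)$ and ends outside $X_S$. Its last visible event is $\fin$, so it ends in $x_{\rm ok}$.

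Suppose that $\rho$ uses the escape branch. Its string then begins with $u\,\enc(w')\,c0$, where $w'0$ is a prefix of $w$. The last event of $u\,\enc(w')$ is visible, and the flow determines the decision in force immediately after each visible event. So $c\in S(P_o(u\,\enc(w')))$, which means $f(\pi(w'))=1$. This contradicts consistency.

Hence $\rho$ uses the automaton branch and traces a path of $\mathcal A$ that reads $w$ and ends in an accepting state. If $r=0$, then $w$ is accepted.

If $r>0$, then $\rho$ obeys some $(H,\ot)$. Call the maximal, possibly empty, stretch of hidden events before a visible event a \emph{gap}. Corresponding gaps of $\rho$ and $s_w$ carry equally many messages. In $\rho$, this number is the number of occurrences of events of $H$. We compare the gaps in order.
\begin{itemize}
\item The first gap is $t$ in both strings. So $t\in H$.
\item The gap $h_i^0h_i^1$ in the opening corresponds to a gap $t$. So exactly one of these two literals lies in $H$. Define $\nu_i$ by $h_i^{\nu_i}\notin H$.
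\item After the opening, a gap of $s_w$ carries one message if it precedes an answer, and none otherwise. A gap of $\rho$ that precedes an answer contains $t\in H$, which accounts for this message. So no literal after the opening lies in $H$.
\end{itemize}
All literals on the path therefore have the form $h_i^{\nu_i}$. Thus $w$ is accepted, and $f$ wins.

Finally, the two translations map the constant strategy $1$ and the constant supervisor $\Sigma$ to each other.
\end{proof}

\subsection{The Classification}

The event $c$ above is hidden. If all controllable events are visible, synthesis reduces to verification.

\begin{mylem}\upshape\label{lem:min}
Let $\Sigma_c\subseteq\Sigma_a$ and $\Theta\in\{\Tkn,\Tstd,\Theta_\star\}$. If some supervisor is $\Theta$-opaque, then so is the constant supervisor $S_0\equiv\Sigma_{uc}$.
\end{mylem}
\begin{proof}
Let $S$ be opaque and $s\in\Lg(S_0/G)\subseteq\Lg(S/G)$. Take an execution $\rho$ with flow $\mathbb P_S(s)$ that obeys some $\theta\in\Theta$ and ends outside $X_S$. Its visible events occur in $s$, and its hidden events lie outside $\Sigma_c$. So all its events are uncontrollable.

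Replace the initial decision of $\rho$ by $\Sigma_{uc}$. If $\mu=\ot$, replace every message by $\Sigma_{uc}$. If $\mu=\dt$, remove every message. The result is an execution that still obeys $\theta$. The same operation turns the execution of $s$ under $S$ into that under $S_0$, and the new flow depends only on the old flow. So the result has flow $\mathbb P_{S_0}(s)$.
\end{proof}

An \emph{observation class} consists of all instances that satisfy a chosen subset of the inclusions $\Sigma_a\subseteq\Sigma_o$ and $\Sigma_o\subseteq\Sigma_a$. The four classes are the columns of Table~\ref{tab}.

\begin{mythm}[\bf Exact Complexity]\upshape\label{thm:main}
Fix an observation class, a mechanism $\mu$ and a prior $\Theta\in\{\Tkn,\Tstd,\Theta_\star\}$. The alphabet is part of the input. Let $p_a=0$ if the class imposes $\Sigma_a\subseteq\Sigma_o$, and $p_a=1$ otherwise. Let $p_o=1$ if $\mu=\ot$, $\Theta=\Tstd$ and the class does not impose $\Sigma_o\subseteq\Sigma_a$, and $p_o=0$ otherwise. Put
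\[
k=1+p_a+p_o,\qquad n=|X|+|\Sigma|.
\]
\begin{enumerate}
\item[(i)] Deciding whether Problem~\ref{prob} has a solution is $k$-EXPTIME-complete.
\item[(ii)] Every solvable instance has a solution with $\exp_k(O(n))$ states, computable in time $\exp_k(O(n))$. There is an infinite family of solvable instances in which every solution needs $\exp_k(\Omega(n))$ states.
\item[(iii)] Under the further restriction $\Sigma_c\subseteq\Sigma_a$, the decision problem is EXPSPACE-complete if $p_o=1$ and PSPACE-complete if $p_o=0$.
\end{enumerate}
The lower bounds in (i) and (ii) hold with $|\Sigma_c|=1$. If the class does not impose $\Sigma_o\subseteq\Sigma_a$, they hold with $\Sigma_c\subseteq\Sigma_o$ as well. The lower bounds in (iii) hold with $\Sigma_c=\emptyset$.
\end{mythm}
\begin{proof}
\emph{Upper bounds.} If $p_o=0$, Lemma~\ref{lem:collapse} lets us assume $|\Theta|=1$. If $p_o=1$, then $|\Theta|=2^{|\Sigma|}$. In both cases $|X||\Theta|\le\exp_{p_o}(O(n))$. Theorem~\ref{thm:alg} gives $M\le\exp_k(O(n))$, which proves the upper bounds in (i) and (ii).

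For (iii), Lemma~\ref{lem:min} leaves only $S_0$ to be checked. To find a violation, guess a string event by event and store only the plant state and the belief. This takes space polynomial in $n$ and $|\Theta|$. Savitch's theorem and closure under complement give the claim.

\emph{Choice of instances.} Apply Proposition~\ref{pro:word} with $p=p_a$. Use parameters if $p_o=1$, and none if $p_o=0$. Build $G_{\mathcal A}$ with $T=\emptyset$ if the class imposes $\Sigma_o\subseteq\Sigma_a$, and with $T=\{t,c\}$ otherwise. The first choice gives $\Sigma_o\subseteq\Sigma_a$, and the second gives $\Sigma_c\subseteq\Sigma_o$. If $p_a=0$, then $V=\emptyset$ and so $\Sigma_a\subseteq\Sigma_o$. Thus the instance lies in the class, and Proposition~\ref{pro:plant} applies.

Put $m=\ell$ if $p_o=1$, and $m=2^\ell$ if $p_o=0$. Then
\begin{equation}\label{eq:size}
n=O(|Q|+m),\qquad N=\exp_{k-1}(m),
\end{equation}
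and the instance is solvable exactly when the controller can win $(D,N)$.

\emph{Lower bound in (i).} Take a language in $k$-EXPTIME. Its complement is accepted by a one-tape alternating machine in space $\exp_{k-1}(|\xi|^{O(1)})$. By \eqref{eq:size}, some $m$ polynomial in $|\xi|$ makes $N$ large enough for Lemma~\ref{lem:atm}. With $D=D_\xi$, the instance is built in polynomial time. It is solvable exactly when $\xi$ is in the language.

\emph{Lower bound in (ii).} Take $D$ from Lemma~\ref{lem:mem}. Then $n=O(m)$, and the instance is solvable. By Proposition~\ref{pro:plant}, every solution needs at least $2^N=\exp_k(m)$ states.

\emph{Lower bound in (iii).} Use the same construction with $p=0$ in every class, so that $N=\exp_{p_o}(m)$. Take a deterministic machine for the complement of a given language in space $\exp_{p_o}(|\xi|^{O(1)})$. Since $\tau$ ignores the moves, either all strategies win the word game or none does. So the constant supervisor $\Sigma$ is opaque exactly when $\xi$ is in the language. Now declare $c$ uncontrollable. This changes no estimate and leaves the constant supervisor as the only one.
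\end{proof}

Since $\Sigma_c\subseteq\Sigma_o\subseteq\Sigma_a$ falls under (iii), the theorem covers every combination of the four inclusions $\Sigma_a\subseteq\Sigma_o$, $\Sigma_o\subseteq\Sigma_a$, $\Sigma_c\subseteq\Sigma_o$ and $\Sigma_c\subseteq\Sigma_a$. Imposing none of them and using the time hierarchy theorem, we obtain the following.

\begin{mycor}\upshape
Solvability of \cite[Problem~1]{cui26}, with the estimate of \cite[Def.~2]{cui26}, is 3EXPTIME-complete. It cannot be decided in time doubly exponential in the input size. Its decision-triggered version is 2EXPTIME-complete.
\end{mycor}

\section{Unknown Mechanisms and Fixed Alphabets}\label{sec:var}

The formal estimates in \cite{cui26} fix the mechanism, but the accompanying text describes an intruder who does not know it. That reading corresponds to $\Tall$, and it does not remove the third exponential.

\begin{mypro}\upshape
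Parts (i) and (ii) of Theorem~\ref{thm:main} hold for $\Tall$, with the same $k$ as for $\Tstd$.
\end{mypro}
\begin{proof}
The upper bounds follow as before from Lemma~\ref{lem:collapse} and $|\Tall|=2^{|\Sigma|+1}$. For $r=0$, Proposition~\ref{pro:plant} already covers every prior.

For $r>0$, we force the supervisor to reveal its mechanism. Add a path $x_{-2}\xrightarrow{\#}x_{-1}\xrightarrow{\#}x_0$ and make $x_{-2}$ initial. Add a path labeled $c\fin$ from each of $x_{-2}$ and $x_{-1}$ to $x_{\rm sec}$. Replace $u$ by $\#\#u$.

In the first half of the proof of Proposition~\ref{pro:plant}, let $S$ and $S'$ disable $c$ until the second $\#$. The argument then applies unchanged, since $\Tstd\subseteq\Tall$.

For the second half, note that $c\fin$ and $\#c\fin$ are the only strings with their respective visible projections. An opaque supervisor must therefore satisfy $S(\epsilon)=S(\#)=\Sigma\setminus\{c\}$. So the flow of every $s_w$ contains a repeated decision, which excludes all hypotheses $(H,\dt)$. The execution $\rho$ thus obeys some $(H,\ot)$, and the argument applies from $x_0$ onward.
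\end{proof}

The third exponential does require a growing alphabet.

\begin{mypro}\upshape
Fix $C_0\ge16$ and consider instances with $|\Sigma|\le C_0$. For each observation class, each mechanism and each of the four priors, solvability is $(1+p_a)$-EXPTIME-complete.
\end{mypro}
\begin{proof}
Here $|\Theta|$ is bounded, so Theorem~\ref{thm:alg} gives membership. The reduction without parameters works for every prior and mechanism, and it uses $10+6$ events.
\end{proof}

\section{Conclusion}\label{sec:con}

We determined the complexity of enforcing current-state opacity when the policy is private and the decisions are overheard. With unrestricted controllable events, one exponential is needed even if both parties observe the same events. Events seen only by the intruder add another. Events seen only by the supervisor add one as well, provided that decisions are observation-triggered and the intruder must learn the observable set. The same count governs the memory of the supervisor. Nonblocking requirements and nondeterministic supervisors remain to be studied.

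\appendix

\textbf{Proof of Lemma~\ref{lem:atm}}
\begin{proof}
We may assume that each nonhalting configuration has two successors, possibly equal. A \emph{cell} holds a tape symbol and, if the head is there, the machine state. Encode cells by $C$ bits, where $C$ is a power of two and $0^C$ is a blank cell without the head.

The delay line holds $N/C$ cells, and the transducer stores a window of three more. Together they form a circular tape, initially blank. A \emph{shift} takes $C$ rounds. In it, the transducer writes the left cell of the window to the line and reads a new right cell.

During the first $|\xi|$ shifts, the transducer replaces the blank cell just read by the next symbol of $\xi$. The first symbol carries the head and the initial state. This needs $O(|\xi|)$ states and does not depend on $N$.

After each later shift, if the middle cell holds the head in a nonhalting state, the transducer performs one machine step inside the window. It selects the successor by the current bit $e_i$ in an existential state and by $b_i$ in a universal state. It enters $q_{\rm bad}$ when it meets an accepting state. After a rejecting state it only shifts.

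The head returns to the middle of the window within one revolution, so the simulation never stalls. The space bound ensures that distinct tape positions in use occupy distinct cells. Hence the environment can force $q_{\rm bad}$ exactly when $\xi$ is accepted. Otherwise the controller can avoid $q_{\rm bad}$ forever, since finite reachability games are determined. For a deterministic machine, neither bit is used.
\end{proof}

\textbf{Proof of Lemma~\ref{lem:log}}
\begin{proof}
We take the union of four automata, one for each kind of fault.
\begin{enumerate}
\item The first accepts the words that are not sequences of blocks of $\ell$ address letters and one data letter.
\item The second accepts if the first address contains $a_1$.
\item The third guesses an address letter, remembering whether all earlier letters of that address are $a_1$. This determines the letter required at the same position of the next address. It skips $\ell$ letters and accepts if it then finds the other address letter.
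\end{enumerate}
These three have size $O(\ell)$ and no parameters. A word is rejected by all of them exactly when it has the right format and the right addresses. It remains to detect a wrong data letter in such a word.

With parameters, the fourth automaton stores one bit, initially $0$. After the $i$-th letter of each address, it takes a transition labeled $h_i^0$ or $h_i^1$ and compares the superscript with that letter. For a fixed valuation $\nu$, exactly one of the two transitions is available. So the automaton learns whether the address equals $\nu$. If it does not, the data letter is skipped. If it does and the data letter is $[j,j']$, the automaton moves to an accepting sink when $j$ differs from the stored bit, and otherwise stores $j'$. Its size is $O(\ell)$. It accepts for some $\nu$ exactly when some read is wrong.

Without parameters, the fourth automaton ignores the addresses and counts data letters. It accepts if $j_i=1$ for some $i<L$, or if $j_{i+L}\ne j'_i$ for a guessed $i$. Its size is $O(L)$.
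\end{proof}

\end{document}
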